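# Marginal stability and the square-root laws in the mean field theory of jamming of nonspherical particles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Packings of soft spheres have an excess contact number proportional to the square root of the pressure $p$. For particles that deviate from spheres by an amount $\Delta$, the excess is of order $\Delta^{1/2}$ at jamming and then grows linearly with $p$. Existing derivations of these laws assume either that packings are marginally stable or that replica symmetry is fully broken. We prove marginal stability in the polydisperse perceptron, the mean field model of nonspherical particles. For ground states at small $p$ and $\Delta$, we obtain an exact relation between contact number and prestress. It yields the crossover law $\delta z\simeq(c_1p+c_2\Delta)^{1/2}$, the linear law, and a gapless vibrational spectrum with three bands. We also treat states out of equilibrium. No protocol that is Lipschitz in the disorder can reach a state with more than the marginal number of contacts, and low temperature Langevin dynamics reaches exactly this number. Up to constants, these two statements extend to a general class of linear couplings between gaps and internal variables.

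## 1. Introduction

An assembly of repulsive particles becomes rigid when it is compressed beyond its jamming point. For frictionless spheres, the number of contacts at this point equals the number of degrees of freedom. With harmonic repulsion, the excess $\delta z$ then grows as $p^{1/2}$ [1, 2]. Ellipsoids and other nearly spherical shapes jam with fewer contacts than degrees of freedom. Their contact number exceeds that of spheres by an amount of order $\Delta^{1/2}$, it is linear in $p$, and their vibrational spectrum splits into three bands [3, 4, 10].

Theory accounts directly for one half of these laws. Compression destabilizes soft modes, so a stable packing of spheres needs $\delta z\gtrsim p^{1/2}$ [5]. That packings have no more contacts than this is the hypothesis of marginal stability [6]. In the perceptron model of Franz and Parisi [7], marginality follows from a full replica symmetry breaking (RSB) ansatz [8, 9].

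Brito *et al.* [10] extended both arguments to nonspherical particles and introduced the polydisperse perceptron. Ikeda, Urbani and Zamponi [11] worked out its replica solution. They obtained the contact laws by matching scaling solutions of the full RSB equations, and computed the spectrum with the interpolation $\delta z=(c_1p+c_2\Delta)^{1/2}$ taken as an ansatz.

Parts of the theory for spheres are now rigorous. Parisi and Zamponi [12] proved an identity between the critical exponents within the scaling equations. The free energy of the spherical perceptron was determined in [13], and this formula is the starting point of our study of ground states. Isostaticity and the gap and force exponents were proved in [14] for margin $-1$. The main results of [14] describe the limit at the threshold, whereas the square-root laws concern the rate at which this limit is approached. In spherical spin glasses, Sellke [15] related marginality of ground states to full RSB near overlap one, and Huang and Sellke [16] showed that Langevin dynamics in zero field does not find strictly stable minima.

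In this work we prove marginal stability for the polydisperse perceptron, by two independent arguments. The first concerns ground states. It shows that near jamming the Parisi order parameter cannot be constant near $q=1$. The contact laws and the spectrum predicted in [10, 11] follow, and the interpolation used in [11] turns out to be the exact scaling function. To our knowledge, even the case $\Delta=0$, namely $\delta z\asymp p^{1/2}$, had not been proved. The second argument concerns states prepared by a dynamical protocol, as in simulations. It holds at every positive pressure and does not use the Parisi formula.

Sec. 2 defines the model, and Sec. 3 gives its ground state energy and gap distribution. Sec. 4 proves that the ground state is marginal. Secs. 5 and 6 derive the scaling laws and the density of states. Sec. 7 treats protocols and general couplings, and Sec. 8 lists open points. Technical proofs are in the appendices.

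## 2. The polydisperse perceptron model

Let $M=\lfloor\alpha N\rfloor$; we also write $\alpha$ for $M/N$. Let $\Xi$ be an $M\times N$ matrix with independent $\mathcal N(0,1/N)$ entries. We work on the non-convex side, where the margin $\sigma$ of [11] is negative, and put $\kappa=-\sigma>0$. The state vector $x\in\mathbb R^N$ and the internal variables $R\in\mathbb R^M$ satisfy $|x|^2=N$ and $|R|^2=M$. The bare gaps, the gaps and the energy are
$$
r=\Xi x+\kappa\mathbf 1,\qquad h=r-\Delta R,\qquad U_N=\tfrac12|h_-|^2, \tag{1}
$$
where $h_\pm=\max(\pm h,0)$ componentwise. The forces, the contact number and the pressure are
$$
f=h_-,\qquad z=\frac1N\#\{\mu:h_\mu\le0\},\qquad p=\frac1N\sum_\mu f_\mu . \tag{2}
$$
Spheres are isostatic at $z=1$, while for $\Delta>0$ isostaticity would mean $z=1+\alpha$. Force balance defines two Lagrange multipliers:
$$
\Xi^Tf+\zeta x=0,\qquad \Delta f+k_RR=0. \tag{3}
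$$

The internal variables can be eliminated. The norm $|h_-|$ is the distance from $h$ to the positive orthant. Hence all constraints can be satisfied if $|r_-|\le\Delta\sqrt M$, and the optimal choice is $R=-\sqrt M\,r_-/|r_-|$ if $|r_-|\ge\Delta\sqrt M$. This gives
$$
\min U_N=\frac N2\,(w_N-\sqrt\alpha\,\Delta)_+^2,\qquad w_N=\min_x\frac{|r_-|}{\sqrt N}. \tag{4}
$$
At and above jamming, a ground state therefore minimizes $|r_-|$. Its contact set is $A=\{\mu:r_\mu\le0\}$, and
$$
h_+=r_+,\quad f=kr_-,\quad p=kp_0,\quad \zeta=k\zeta_0,\quad k=1-\frac{\sqrt\alpha\,\Delta}{w_N}=\frac1{1+\Delta^2/k_R}, \tag{5}
$$
with $k=1$ when $\Delta=0$. Here
$$
p_0=\frac1N\sum_\mu(r_\mu)_-,\qquad \zeta_0=-\frac{r_-\cdot\Xi x}N=w_N^2+\kappa p_0 . \tag{6}
$$
The number $k$ is the effective stiffness of a contact, and $\zeta_0$ is the prestress in units of this stiffness. The normalized forces $f/p=r_-/p_0$ remain defined at jamming, where $k=0$.

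After elimination of $R$, the Hessian is $k(\Xi_A^T\Xi_A-\zeta_0)$ up to terms of finite rank, where $\Xi_A$ consists of the rows in $A$. For $z\ge1$, the bulk spectrum of $\Xi_A^T\Xi_A$ starts at $(\sqrt z-1)^2$ (Appendix B). Stability thus requires $\sqrt z\ge1+\sqrt{\zeta_0}$, and a state is *marginally stable* if
$$
\sqrt z=1+\sqrt{\zeta_0}. \tag{7}
$$

Below, "w.h.p." means with probability tending to one as $N\to\infty$. The symbol $\asymp$ denotes equality up to positive constant factors, and $\simeq$ means that the ratio tends to one.

## 3. Free energy and thermodynamic quantities

The order parameter is a measure $\nu=y(q)\,dq+\chi\delta_1$ on $[0,1]$, where $\chi\ge0$ and $y\ge0$ is nondecreasing and integrable. Put $\lambda(q)=\nu([q,1])$. Let $W$ be a Brownian motion with filtration $\mathcal F_q$. For a potential $V$, define
$$
\mathcal E_V(\nu)=\inf_a\mathbb E\Big[V\Big(\kappa+W_1+\int a_q\,d\nu\Big)+\frac12\int a_q^2\,d\nu\Big], \tag{8}
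$$
where $a$ ranges over progressively measurable controls.

We use Theorem 1.1 of [13], which in our notation reads as follows. *For bounded continuous $V$ and $\beta>0$, with $dx$ the uniform probability on the sphere,*
$$
-\frac1{\beta N}\log\int e^{-\beta\sum_\mu V(r_\mu)}dx\ \longrightarrow\ \sup_{y\le\beta,\ \chi=0}\Big\{\alpha\mathcal E_V(\nu)-\frac12\int_0^1\Big(\frac1{\lambda(q)}-\frac1{\beta(1-q)}\Big)dq\Big\} \tag{9}
$$
*in probability.*

For the harmonic potential $v(h)=h_-^2/2$, problem (8) is solved by the Parisi equation and the associated diffusion:
$$
\begin{gathered}
\partial_q\Psi=-\tfrac12\Psi''+\tfrac12y\,\Psi'^2,\qquad \Psi(1,h)=\frac{h_-^2}{2(1+\chi)},\\
dX_q=-y(q)\Psi'(q,X_q)\,dq+dW_q,\qquad X_0=\kappa .
\end{gathered}\tag{10}
$$
The function $\Psi$ is nonincreasing in $h$, with $0\le\Psi''\le1$. The force $F_q=-\Psi'(q,X_q)$ and the curvature $K_q=\Psi''(q,X_q)$ satisfy
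$$
dF_q=-K_q\,dW_q,\qquad K_q=\mathbb E\Big[\frac{\mathbf 1\{X_1<0\}}{1+\chi}-\int_q^1y(s)K_s^2\,ds\,\Big|\,\mathcal F_q\Big]. \tag{11}
$$
For any nonnegative $F\in L^2(\mathcal F_1)$, set
$$
\mathcal L(F,\nu)=-\alpha\,\mathbb E\Big[F(\kappa+W_1)+\frac{F^2}2+\frac12\int\mathbb E[F|\mathcal F_q]^2\,d\nu\Big]-\frac12\int_0^1\frac{dq}{\lambda(q)} . \tag{12}
$$
These facts about (10) and the next two statements are proved in Appendix A.

**Proposition 1.** *For $\kappa\ge0$, $w_N$ converges in probability to a constant $w$, and $w^2/2\ge\mathcal L(F,\nu)$ for all $F,\nu$. If $w>0$, equality holds for some $\nu$ and the corresponding $F=F_1$.*

*For such a $\nu$, and for any random $x$ with $|r_-|/\sqrt N\to w$, the empirical law of the $r_\mu$ converges weakly in probability to the density*
$$
\rho(h)=\mathcal P(h)\quad(h>0),\qquad \rho(h)=(1+\chi)\,\mathcal P\big((1+\chi)h\big)\quad(h<0). \tag{13}
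$$
*Here $\mathcal P$ is the density of $X_1$. It is bounded, continuous and strictly positive.*

Until the end of Sec. 6, the symbols $z,p_0,\zeta_0,\dots$ denote the resulting limits for ground states. Let $\Sigma\subset[0,1)$ be the support of $dy$, with the convention $y(0^-)=0$, and put
$$
G(q)=\alpha\,\mathbb EF_q^2-\int_0^q\frac{ds}{\lambda(s)^2},\qquad\text{so that}\qquad G'(q)=\alpha\,\mathbb EK_q^2-\frac1{\lambda(q)^2}. \tag{14}
$$

**Lemma 1 (saddle point equations).** *Let $\kappa>0$ and $w>0$, and let $\nu$ be optimal. Then $\chi>0$, $\Sigma\ne\emptyset$, $0\notin\Sigma$ and $G\in C^1[0,1]$. On $\Sigma\cup\{1\}$ we have $G=0$ and $G'\le0$. Moreover,*
$$
z=\alpha\,\mathbb P(X_1<0),\quad p_0=\alpha\,\mathbb EF_1,\quad w^2=\alpha\,\mathbb EF_1^2,\quad \zeta_0=\frac z{1+\chi}-\frac1\chi . \tag{15}
$$

## 4. Marginal stability of the ground state

**Theorem 1.** *For every $\bar\kappa$ there is $c>0$ with the following property. If $0<\kappa\le\bar\kappa$, $w>0$ and $z<1+c$, then $\Sigma$ accumulates at $1$ and*
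$$
\sqrt z=1+\frac1\chi=1+\sqrt{\zeta_0}. \tag{16}
$$
*In particular, for fixed $\alpha$ and $\bar\kappa$, the ground state is marginally stable whenever $w>0$ is small enough.*

The task is to exclude a last plateau of $y$. For the critical profile at $\kappa=1$, plateaus near $q=1$ are excluded in [14]; see also [17] for the Sherrington–Kirkpatrick model. Above jamming we must also exclude plateaus that shrink as $w\to0$, which leave no trace in the critical limit. This requires an inequality that is uniform in the height of the plateau.

### 4.1 An inequality on the last plateau

For $a\ge1$ and $\theta\in\mathbb R$, let $S$ be a random variable with density
$$
\frac1{\mathcal Z(\theta)\sqrt{2\pi}}\exp\Big(-\frac{(S-\theta)^2}2-\frac{a-1}2S_-^2\Big). \tag{17}
$$
Write $\langle\cdot\rangle$ for the average, and define three functions of $\theta$:
$$
P=\langle\mathbf 1\{S<0\}\rangle,\qquad D=\langle S_+\rangle\langle S_-\rangle,\qquad u=-a\,\partial_\theta\langle S_-\rangle .
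$$
Integration by parts gives $\theta=\langle S_+\rangle-a\langle S_-\rangle$ and $a\langle S_-^2\rangle=P-\theta\langle S_-\rangle$. Also $u=-a\operatorname{Cov}(S_-,S)=a(\operatorname{Var}S_-+D)$. Hence
$$
a\operatorname{Var}S_-=P-D,\qquad u=P+(a-1)D. \tag{18}
$$

**Lemma 2.** *There are absolute constants $c_0,\delta_0>0$ with the following property. Let $a\ge1$ and $0\le\delta_1,\delta_2\le\delta_0$. Let $\theta$ be random, with density proportional to $\mathcal Z(\theta)\Pi(\theta)e^{\delta_1\theta-\delta_2\theta^2}$, where $\Pi$ is positive and nonincreasing. Then*
$$
\mathbb E[u^2-P+2D]\ge c_0\,\mathbb ED .
$$

The proof is in Appendix C.

### 4.2 Proof of Theorem 1

If $\Sigma$ accumulates at $1$, then Lemma 1 and Rolle's theorem give $G'(1)=0$. Since $G'(1)=z(1+\chi)^{-2}-\chi^{-2}$, this means $\sqrt z=1+1/\chi$. Then (15) gives $\zeta_0=\chi^{-2}$, which proves (16).

Suppose instead that $q_1=\sup\Sigma<1$, so that $y$ equals a constant $\bar y>0$ on $(q_1,1)$. We show that $z\ge1+c$. Put
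$$
t=1-q_1,\qquad \lambda_1=\chi+\bar yt,\qquad a=\frac{1+\lambda_1}{1+\chi},\qquad \theta=\frac{X_{q_1}}{\sqrt t}.
$$
On the plateau, $e^{-\bar y\Psi}$ solves the backward heat equation and $X$ is the corresponding Doob transform. Thus $e^{-\bar y\Psi(q_1,X_{q_1})}=\mathcal Z(\theta)$, and given $\theta$ the variable $S=X_1/\sqrt t$ has the law (17). In particular,
$$
F_1=\frac{\sqrt t\,S_-}{1+\chi},\qquad K_{q_1}=\frac u{1+\lambda_1},\qquad z=\alpha\,\mathbb EP .
$$

Let $d=\alpha\,\mathbb ED>0$, and note that $\int_{q_1}^1\lambda^{-2}=t/(\chi\lambda_1)$. By (18), the conditions $G(1)=G(q_1)$, $G'(1)\le0$ and $G'(q_1)\le0$ read
$$
z-d=\Big(1+\frac1\chi\Big)\Big(1+\frac1{\lambda_1}\Big),\qquad z\le\Big(1+\frac1\chi\Big)^2,\qquad \alpha\,\mathbb Eu^2\le\Big(1+\frac1{\lambda_1}\Big)^2 .
$$
They imply $d<z-1$ and $\alpha\,\mathbb Eu^2\le(z-d)^2/z$. Therefore $\alpha\ge z>1$ and
$$
\mathbb Eu^2\le\mathbb EP,\qquad \mathbb E[u^2-P+2D]\le\frac dz\,\mathbb ED\le(z-1)\,\mathbb ED . \tag{19}
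$$

*Short plateaus.* By Girsanov's theorem and Itô's formula, the law of $X$ on $[0,q_1]$ has density
$$
\exp\Big(-\int_0^{q_1}y\,d\Psi(q,X_q)\Big)=\mathcal Z(\theta)\exp\int_{[0,q_1]}\Psi(q,X_q)\,dy(q)
$$
with respect to Brownian motion started at $\kappa$. Average the last factor over the Brownian bridge with endpoint $\sqrt t\,\theta$. The result $\Pi(\theta)$ is nonincreasing, because $\Psi$ is. So $\theta$ has a density of the form in Lemma 2, with $\delta_1=\kappa\sqrt t/q_1$ and $\delta_2=t/(2q_1)$. If $t$ is below a threshold $t_0(\bar\kappa)$, the lemma and (19) give $z-1\ge c_0$.

*Long plateaus.* Let $t\ge t_0$ and $q_0=\min\Sigma$. Since $G(q_0)=0$, we have $\alpha F_0^2\le\alpha\,\mathbb EF_{q_0}^2=q_0/\lambda(0)^2$. The accumulated drift $\int_0^{q_1}yF_q\,dq$ is nonnegative and has mean at most $F_0\lambda(0)\le1$. Hence $\mathbb E|\theta|\le(\bar\kappa+2)/\sqrt{t_0}$, and the possible laws of $\theta$ are tight.

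As $a\to\infty$, formulas (C.1) show that $P\to0$ and that $u$ tends to a positive continuous function, locally uniformly in $\theta$. The first inequality in (19) therefore bounds $a$ in terms of $\bar\kappa$. Since $D$ is positive and continuous in $(a,\theta)$, tightness gives $z-1>d\ge\mathbb ED\ge c(\bar\kappa)$.

The last sentence of the theorem follows from Lemma 3(d) of Appendix B, applied to the contact set. ∎

## 5. Jamming scaling

Fix $\alpha>2$. We compress the system by decreasing $\kappa$, which corresponds to inflating the particles. Constants may depend on $\alpha$.

### 5.1 The jamming transition point

Write $\mathcal L(F,\nu)=\ell-\alpha\mathbb EF^2/2$. Under $(F,\nu)\mapsto(cF,\nu/c)$, the term $\ell$ is multiplied by $c$. Optimizing over $c>0$ in Proposition 1 gives
$$
w=\sup_{F,\nu}\ \ell_+\big/\sqrt{\alpha\,\mathbb EF^2}.
$$
Each $\ell$ is affine in $\kappa$, with slope $-\alpha\mathbb EF$, so $w$ is convex in $\kappa$. On the other hand, $w_N^2-\alpha\kappa^2$ is a minimum of concave functions of $\kappa$, and so is concave. Hence $w^2/2$ has an $\alpha$-Lipschitz derivative. By (15), wherever $w>0$,
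$$
s:=\frac{p_0}w=-\frac{dw}{d\kappa}\ \text{ is nonincreasing},\qquad p_0\ \text{ is $\alpha$-Lipschitz in }\kappa . \tag{20}
$$
The Cauchy–Schwarz inequality gives $s\le\sqrt\alpha$. Force balance and Lemma 3(c) give $w\le2\zeta_0+Cp_0$. By (6), this implies $s\ge c/(1+\kappa)$ when $0<w\le1/4$.

The trial $\nu=\chi\delta_1$ gives $w(0)\ge\sqrt{\alpha/2}-1>0$. A fixed $x$ shows that $w\to0$ as $\kappa\to\infty$. Since $1/(1+\kappa)$ is not integrable, $w$ first vanishes at a finite point $\kappa_0>0$, and
$$
s_0:=\lim_{\kappa\uparrow\kappa_0}s>0 .
$$
The point $\kappa_0$ is the jamming point of spheres. By (4), for small $\Delta>0$ the jamming point $\kappa_J(\Delta)$ is the solution of $w=\sqrt\alpha\,\Delta$. We denote the contact number there by $z_J$. The jamming point of a finite sample converges to $\kappa_J$. Proposition 1 covers near-minimizers, so it also describes the sample at its own jamming point.

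### 5.2 Contact number, gaps and forces

**Theorem 2.** *Let $\Delta\ge0$, $\kappa\le\kappa_J(\Delta)$ and $p+\Delta>0$, where $\kappa_J(0)=\kappa_0$. As $p+\Delta\to0$,*
$$
z-1\simeq2\sqrt{\kappa_0\big(p+s_0\sqrt\alpha\,\Delta\big)} . \tag{21}
$$
*In particular, $z-1\simeq2\sqrt{\kappa_0p}$ for spheres, and $z_J-1\simeq2(\kappa_0s_0\sqrt\alpha)^{1/2}\Delta^{1/2}$. For $\Delta>0$,*
$$
z-z_J\asymp\frac p{\sqrt{p+\Delta}},\qquad k_R\simeq\frac{\Delta\,p}{s_0\sqrt\alpha}, \tag{22}
$$
*uniformly in $p/\Delta$. The positive gaps and the normalized contact forces have bounded continuous densities with nonzero limits at the origin, also at jamming when $\Delta>0$. These limits are related by $\rho(0^+)/\rho(0^-)=1-z^{-1/2}$.*

*Proof.* By (5), $p=s(w-\sqrt\alpha\,\Delta)$, that is, $p_0=p+s\sqrt\alpha\,\Delta$. Thus $w\asymp p+\Delta$, and Theorem 1 applies. By (6), $\zeta_0\simeq\kappa_0p_0$, and (16) gives (21). From (3) we get $k_R=\Delta kw/\sqrt\alpha=\Delta p/(s\sqrt\alpha)$.

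Put $\varepsilon=\kappa_J-\kappa$, and mark values at $\kappa_J$ by a subscript $J$. By (20), $p\asymp w-w_J\asymp\varepsilon$ and
$$
s_0(w-w_J)\le p_0-p_{0,J}\le\alpha\varepsilon .
$$
Hence $\zeta_0-\zeta_{0,J}=\kappa(p_0-p_{0,J})+O(w\varepsilon)\asymp p$. Applying (16) at both points gives
$$
z-z_J\asymp\sqrt{\zeta_0}-\sqrt{\zeta_{0,J}}\asymp p/\sqrt{\zeta_0}.
$$
The statements on densities follow from (5), (13) and (16). ∎

Jamming is therefore hypostatic for every small $\Delta>0$. The exponent of $z-z_J$ as a function of $p$ jumps from $1/2$ to $1$ as soon as $\Delta>0$, with a crossover at $p\asymp\Delta$.

## 6. Vibrational density of states

Let $p,\Delta>0$. As in [11], we discard the internal variables of open gaps, which decouple. The Hessian at a ground state is then
$$
\mathcal H=\begin{pmatrix}\Xi_A^T\Xi_A-\zeta&-\Delta\,\Xi_A^T\\-\Delta\,\Xi_A&\Delta^2+k_R\end{pmatrix},
$$
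and its eigenvalues are the squared frequencies $\omega^2$.

**Theorem 3.** *For small $p+\Delta$, the empirical spectral law of $\mathcal H$ converges in probability. The limiting density of states consists of three separated parts:*

1. *a band $[0,\omega_0]$ of weight $1/(1+z)$, whose density is asymptotic to a positive multiple of $\omega^2$ as $\omega\to0$;*
2. *an atom at $\omega_1$ of weight $(z-1)/(1+z)$;*
3. *a band starting at $\omega_2$, of weight $1/(1+z)$.*

*As $p+\Delta\to0$,*
$$
\omega_0^2\simeq\frac{\Delta p}{s_0\sqrt\alpha},\qquad \omega_1^2\simeq\Delta^2+\frac{\Delta p}{s_0\sqrt\alpha},\qquad \omega_2^2\simeq\kappa_0s_0\sqrt\alpha\,\Delta .
$$

*Proof.* Although $A$ depends on $\Xi$, Lemma 3(b) applies to all subsets at once. The spectral law of $\Xi_A^T\Xi_A$ therefore tends to the Marchenko–Pastur law on $[(\sqrt z-1)^2,(\sqrt z+1)^2]$. By Theorem 1, the lower edge equals $\zeta_0$.

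The singular value decomposition of $\Xi_A$ splits $\mathcal H$ into $|A|-N$ eigenvalues $\omega_1^2=\Delta^2+k_R$, and one $2\times2$ block for each eigenvalue $\ell$ of $\Xi_A^T\Xi_A$. This block has trace $\ell-\zeta+\omega_1^2$ and determinant $k_R(\ell-\zeta_0)$. Its eigenvalues solve
$$
\ell=\omega^2+\zeta-\Delta^2+\frac{\Delta^2(k_R+\zeta)}{k_R-\omega^2}.
$$
The right side has positive derivative in $\omega^2$ on each side of $k_R$. Each band is thus a smooth increasing image of the Marchenko–Pastur law.

At $\ell=\zeta_0$, the roots are $0$ and
$$
\omega_2^2=(1-k)\zeta_0+\omega_1^2=\sqrt\alpha\,\Delta(w+\kappa s)+\omega_1^2 .
$$
The square-root edge in $\ell$ gives the $\omega^2$ law. At the upper edge, the trace tends to $4$ and the determinant is $\simeq4k_R$, so $\omega_0^2\simeq k_R$. Now use (22). ∎

## 7. Jamming out of equilibrium

Simulated packings are produced by a protocol and are not ground states. Moreover, an internal variable of a real particle affects several contacts. To include both features, replace the gaps in (1) by
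$$
h=r-\Delta BR,\qquad R\in\mathbb R^n,\quad |R|^2\le M .
$$
Here $B$ is any deterministic $M\times n$ matrix such that, for a fixed $b\in(0,1]$,
$$
\|B\|\le1,\qquad |B^Tf|\ge b|f|\quad\text{for all }f\in\mathbb R_+^M . \tag{23}
$$
The model of Sec. 2 is $B=I$, $b=1$. Another example is the normalized unsigned incidence matrix of a graph of bounded degree, where each gap depends on the radii of two particles.

At each $x$ we let $R$ relax, and put $\mathcal U(x)=\min_RU_N$. This is half the squared distance from $r$ to a convex set, so $f=h_-$ is a $1$-Lipschitz function of $r$. If $f\neq0$ and $\Delta>0$, then (23) forces $|R|^2=M$, and
$$
\Delta B^Tf+k_RR=0,\qquad k_R=\Delta|B^Tf|/\sqrt M .
$$
Put $p_2=|f|/\sqrt N$ and, in agreement with (3) and (5),
$$
\zeta=-\frac{f\cdot\Xi x}N=p_2^2+\kappa p+\alpha k_R,\qquad k=\frac1{1+\Delta^2/k_R},\qquad \zeta_0=\frac\zeta k .
$$
By (23), $b\Delta p_2\le\sqrt\alpha\,k_R\le\Delta p_2$. It follows that $p_2^2/k\le p_2^2+\alpha k_R/b^2\le\zeta/b^2$, that is,
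$$
p_2/k\le\sqrt{\zeta_0}/b . \tag{24}
$$

A protocol run for a finite time balances forces only approximately. Call $x$ *$\eta$-balanced* if $|\Xi^Tf+\zeta x|\le\eta\sqrt N$. We count contacts with the same tolerance, $z_\eta=\#\{\mu:h_\mu\le\eta\}/N$.

A *Lipschitz protocol* is a map $x(\Xi)$ to the sphere, which may also depend on an independent random seed, such that
$$
|x(\Xi)-x(\Xi')|\le L\sqrt N\,\|\Xi-\Xi'\|_F\qquad\text{on }\ \Omega=\{\|\Xi\|\le2+\sqrt\alpha\}.
$$
The constant $L$ is arbitrary, but independent of $N$ and of the seed. By Gronwall's inequality, gradient flow for a fixed time is such a protocol, under any schedule of compression and decompression.

So is Langevin dynamics for $\mathcal U$ on the sphere. Indeed, its noise can be realized as a Brownian rotation, and in the rotating frame the same estimate applies. By the *Langevin protocol* we mean this dynamics at temperature $T$, started from the uniform law and stopped at a uniform time in $[0,\tau]$.

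**Theorem 4.** *Fix $\alpha,\kappa,b,\epsilon>0$ and $\Delta\ge0$. The following hold for all sufficiently small $\eta>0$, independently of the protocol.*

*(a) For every Lipschitz protocol, w.h.p., if the output is $\eta$-balanced and $p\ge\epsilon$, then*
$$
\sqrt{z_\eta}\le1+\sqrt{\zeta_0}/b+\epsilon .
$$

*(b) Put $z_*=(1+\sqrt{\zeta_0})^2$ if $B=I$, and $z_*=1+\frac12b^2\min(1,\sqrt{\zeta_0})$ otherwise. W.h.p., every local minimum of $\mathcal U$ with $p\ge\epsilon$ satisfies $z_\eta\ge z_*-\epsilon$.*

*(c) With probability tending to one as $N\to\infty$, then $\tau\to\infty$, then $T\to0$, the output of the Langevin protocol is $\eta$-balanced, and it satisfies $z_\eta\ge z_*-\epsilon$ if $p\ge\epsilon$.*

Part (b) is the stability bound of [5, 10], in rigorous form. Part (a) is the saturation of this bound, which is assumed there. The proof is in Appendix D. Its mechanism is that a state with too many contacts would gain energy when the disorder is slightly resampled. A Lipschitz protocol cannot follow such a state, because its energy is self-averaging.

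For $B=I$, parts (a) and (c) show that Langevin dynamics obeys the exact relation (7) at every positive pressure.

For general $B$, consider an $\eta$-balanced state with $\eta\le p$, $p_2\le1/8$ and $\sqrt\alpha\,\Delta\le1/8$. Lemma 3(c) gives $p_2\le2(\zeta+\eta)+Cp$, and hence $p_2\asymp p$. Then $\zeta\asymp p$ and $1/k\asymp1+\Delta/p$, so $\zeta_0\asymp p+\Delta$. Any such state reached by the Langevin protocol therefore satisfies
$$
z_\eta-1\asymp\sqrt{p+\Delta},
$$
up to the arbitrarily small error $\epsilon$. The constants depend on $B$ only through $b$.

## 8. Summary and discussions

We have proved marginal stability in the polydisperse perceptron, for ground states at small pressure and asphericity and for states prepared by low temperature Langevin dynamics. The laws $\delta z\asymp p^{1/2}$ and $\delta z\asymp\Delta^{1/2}$ are two limits of the single relation (7), because the internal variables soften the contacts and keep the reduced prestress of order $\Delta$ at jamming. For ground states we also obtained the linear law, regular gap and force densities, and the vibrational spectrum.

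Some questions are not settled here.

- The gap and force densities are regular for $\Delta>0$, but we have not proved the exponents predicted in [11] for their cutoffs as $\Delta\to0$. This may be accessible by combining Theorem 1 with [14].
- Theorem 1 says nothing about ground states far above jamming. Wherever they are strictly stable, Theorem 4 prevents Lipschitz protocols from approaching them.
- In Sec. 7 the internal variables enter linearly and relax instantly. A nonlinear dependence on orientations could make them glassy in their own right.
- Our proofs use harmonic contacts and Gaussian mean field disorder. Hertzian contacts and finite dimensions remain open.

## Appendix A. Zero temperature free energy and saddle point equations

The control formulation goes back to [18] and its dual to [19]. The dual formulation for the perceptron, and the identification of the gap law by perturbing the potential, also appear in [14].

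### A.1 The control problem

If $y$ is a step function, the Cole–Hopf transformation solves (10), and $\Psi(q,h)$ is the value of the control problem started from $h$ at time $q$. This representation gives $0\le\Psi\le(1+h^2)/2$, $\Psi'\le0$ and $0\le\Psi''\le1$. Itô's formula gives (11).

For general $y$, take step functions $y_n\uparrow y$, equal to $y$ on its last plateau if there is one. The bounds above are uniform in $n$. Together with the equation and interior parabolic estimates, they give a subsequence along which $\Psi_n,\Psi_n'$ converge locally uniformly for $q\le1$, and $\Psi_n''$ for $q<1$. We take the limit as $\Psi$. The drifts have the integrable Lipschitz constant $y$, so the diffusions converge by Gronwall's inequality.

Write $W_q=qW_1+W^{\rm br}_q$. Given the bridge $W^{\rm br}$, $X_1$ is a $C^1$ function of $W_1$, with derivative
$$
\int_0^1\exp\Big(-\int_q^1y(s)K_s\,ds\Big)dq\in[e^{-\lambda(0)},1].
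$$
Thus $X_1$ has a bounded, continuous, positive density. In particular it has no atom at zero, and (11) passes to the limit.

Let $Y_a=\kappa+W_1+\int a\,d\nu$, and let $\mathcal D(F,\nu)$ be minus the expectation in (12). For $F\ge0$ we have $v(Y_a)\ge-FY_a-F^2/2$, with equality when $F=(Y_a)_-$. Therefore
$$
\mathbb E\Big[v(Y_a)+\frac12\int a^2d\nu\Big]\ge\mathcal D(F,\nu)+\frac12\,\mathbb E\int\big(a_q-\mathbb E[F|\mathcal F_q]\big)^2d\nu . \tag{A.1}
$$
For $a_q=F_q$ the endpoint is $Y=X_1+\chi F_1$. It has the law (13) and satisfies $Y_-=F_1$. Hence this control is optimal, and $\mathcal E_v(\nu)=\mathcal D(F_1,\nu)=\max_F\mathcal D(F,\nu)$.

### A.2 Proof of Proposition 1

Let $e_N(V)=N^{-1}\min_x\sum_\mu V(r_\mu)$ and $v_L=\min(v,L)$.

*Bounded potentials.* Let $V$ be bounded and Lipschitz. Integration over a cap of radius $\sqrt N/\beta$ shows that, on $\Omega$, $e_N(V)$ is within $O(\beta^{-1}\log\beta)$ of the left side of (9). So $e_N(V)\to e(V)$, the limit as $\beta\to\infty$ of the right side.

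Given $\nu$ with $\chi>0$, put $y_\beta=\min(y,\beta)$ before time $1-\chi/\beta$, and $y_\beta=\beta$ afterwards. A control for $y_\beta$ yields a control for $\nu$ with the same endpoint and no greater cost: multiply it by $y_\beta/y$ on the first interval, and move its average over the last interval to the atom. Letting $\beta\to\infty$ gives
$$
e(V)\ge\alpha\mathcal E_V(\nu)-\frac12\int_0^1\frac{dq}\lambda . \tag{A.2}
$$

*Removing the truncation.* A minimizer for $v_L$ has $O(N/L)$ gaps with $v>L$. We show that deleting any set $I$ of $\lceil\delta N\rceil$ constraints lowers $w_N$ by an amount that vanishes with $\delta$.

Let $E_I$ be the span of the rows in $I$ and one fixed vector. For $\xi\in E_I$ with $|\xi|^2\le N$, let $m(I,\xi)$ be the minimum of $|(r_{I^c})_-|$ over those $x$ whose projection on $E_I$ is $\xi$. Given the rows in $I$, this is a $1$-Lipschitz function of the other entries of $\sqrt N\,\Xi$, and its law depends only on $|\xi|$.

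Apply Gaussian concentration, with a union bound over $I$ and over an $\varepsilon^2\sqrt N$-net of $\xi$. For $\delta$ small in terms of $\varepsilon$, w.h.p.
$$
|m(I,\xi)-m(I,\xi')|\le C\varepsilon\sqrt N\qquad\text{whenever }|\xi|=|\xi'| .
$$
We may choose $\xi'$ orthogonal to all rows in $I$, and then these constraints are satisfied. So $w_N\le m(I,\xi)/\sqrt N+C\varepsilon$ for all $I,\xi$. Consequently $w_N^2/2$ converges to $w^2/2:=\lim_Le(v_L)$.

*Lower bound.* Let $\psi$ be bounded and Lipschitz. If $v$ is replaced by $v_L$, (A.1) holds up to the error $\mathbb E[F|Y_a|\mathbf 1\{v(Y_a)>L\}]$. Over controls of bounded cost, $Y_a$ is bounded in $L^2$, so this error tends to zero uniformly as $L\to\infty$. Also $|\mathbb E\psi(Y_a)-\mathbb E\psi(Y)|^2\le C\,\mathbb E\int(a_q-F_q)^2d\nu$. Applying (A.2) to $v_L+\varepsilon\psi$ and letting $L\to\infty$ gives
$$
e_N(v+\varepsilon\psi)\ge\mathcal L(F_1,\nu)+\varepsilon\alpha\,\mathbb E\psi(Y)-C\varepsilon^2-o(1). \tag{A.3}
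$$
With $\varepsilon=0$, this proves $w^2/2\ge\mathcal L(F,\nu)$ when $\chi>0$. The case $\chi=0$ follows by letting $\chi\downarrow0$ in (12).

*Attainment.* Let $w>0$. Since $v_L\le v$, there are $y_\beta\le\beta$ for which the functional in (9), with $V=v$, has lower limit at least $w^2/2$. The cost $(h-\kappa)^2/2\ge v(h)$ is explicitly solvable and gives $\mathcal E_v(\nu)\le\frac12\int dq/(1+\lambda)$. Since $\lambda(q)\ge(1-q)\lambda(0)$ and the integral in (9) is nonnegative, the masses of $y_\beta\,dq$ stay bounded.

A subsequence converges weakly to some $\nu=y\,dq+\chi\delta_1$. Use the optimal control of $\nu$ as a trial for $y_\beta$. It has continuous paths and a square integrable supremum, so $\limsup\mathcal E_v(y_\beta\,dq)\le\mathcal E_v(\nu)$. Fatou's lemma for the integral then gives $\mathcal L(F_1,\nu)\ge w^2/2$.

*The gap law.* Every maximizer has $\chi>0$, by the first two paragraphs of Sec. A.3, which use only maximality. So (A.3) applies. For a near-minimizer $x$, the two signs of $\varepsilon$ give $N^{-1}\sum_\mu\psi(r_\mu)\to\alpha\,\mathbb E\psi(Y)$. ∎

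### A.3 Proof of Lemma 1

Put $\Gamma(q)=\alpha\,\mathbb EF_q^2$. With $F=F_1$ fixed, $\nu$ minimizes $\int\Gamma\,d\nu+\int dq/\lambda$. Adding mass at $1$, adding Lebesgue measure on $[q,1]$, and rescaling $\nu$ give respectively
$$
G(1)\ge0,\qquad \int_q^1G\ge0,\qquad \int G\,d\nu=0 .
$$
The first inequality includes the finiteness of $\int_0^1\lambda^{-2}$. Since $\int G\,d\nu=\int(\int_q^1G)\,dy(q)+\chi G(1)$, we get $\chi G(1)=0$, and $\int_q^1G=0$ for $q\in\Sigma$. As $G(0)=\alpha F_0^2>0$, it follows that $0\notin\Sigma$. Each point of $\Sigma$ is then an interior minimum of $q\mapsto\int_q^1G$, so $G=0$ and $G'\le0$ there.

If $\chi=0$, the finiteness of $\int dq/\lambda$ forces $y$ to be unbounded, so $\Sigma$ accumulates at $1$. Rolle's theorem gives $q_n\to1$ with $\lambda(q_n)^{-2}=\alpha\,\mathbb EK_{q_n}^2\le\alpha$, a contradiction. Thus $\chi>0$ and $G(1)=0$. By (11), $G'$ is continuous up to $1$, and $\int_q^1G\ge0$ gives $G'(1)\le0$.

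The formulas for $z$ and $p_0$ follow from Proposition 1 and the bound $|r|^2=O(N)$. The identity $\int G\,d\nu=0$ says that $\int\Gamma\,d\nu=\int dq/\lambda$. Evaluating (8) at the optimal control then gives $w^2=\Gamma(1)$. By (6) and (11),
$$
\zeta_0=-\alpha\,\mathbb E[F_1(Y-\kappa)]=\alpha\int_0^1\mathbb EK_q\,dq-\int\Gamma\,d\nu=\frac z{1+\chi}-\int_0^1qy\,\Gamma'\,dq-\int_0^1\frac{dq}\lambda .
$$
Now $\Gamma'=G'+\lambda^{-2}$, and
$$
\int_0^1qy\,G'\,dq=\int\Big[G(1)-qG(q)-\int_q^1G\Big]dy(q)=0,\qquad \int_0^1\frac{qy}{\lambda^2}\,dq=\frac1\chi-\int_0^1\frac{dq}\lambda .
$$
This proves (15).

Finally, if $\Sigma=\emptyset$, then $G(1)=0$ gives $w^2=\chi^{-2}$, while $G'(1)\le0$ and (15) give $\zeta_0\le\chi^{-2}$. This contradicts $\zeta_0=w^2+\kappa p_0$. ∎

## Appendix B. Random matrix estimates

**Lemma 3.** *The following hold w.h.p.*

*(a) $\|\Xi\|\le2+\sqrt\alpha$.*

*(b) Take $e^{O(N)}$ matrices of dimensions $O(N)$, each with independent $\mathcal N(0,1/N)$ entries, for instance all the $\Xi_A$. Their singular value counting measures, divided by $N$, are uniformly close to the corresponding Marchenko–Pastur measures.*

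*(c) $|f|\le2|\Xi^Tf|+C|f|_1/\sqrt N$ for all $f\in\mathbb R^M$, with $C=C(\alpha)$.*

*(d) Given $\varepsilon>0$, there is $\delta>0$ such that no $x$ satisfies $|r_A|\le\delta\sqrt N$ on a set with $|A|\ge(1+\varepsilon)N$.*

*Proof.* Part (a) is the standard norm bound, and fails with exponentially small probability. For (b), a Lipschitz statistic of the singular values deviates from its mean with probability $e^{-cN^2}$ [20], which allows a union bound.

For (c), a union bound shows that for small $\delta$ every set of $\lceil\delta N\rceil$ rows has least singular value at least $1/2$. Apply this to the $\lceil\delta N\rceil$ largest entries of $f$. The remaining entries have norm at most $|f|_1/\sqrt{\delta N}$.

For (d), take a $\delta\sqrt N$-net of the sphere, of size at most $(3/\delta)^N$. For fixed $x$ and $A$, the event $|r_A|\le C\delta\sqrt N$ has probability at most $(C'\delta)^{|A|}$. The union bound $2^M(3/\delta)^N(C'\delta)^{(1+\varepsilon)N}$ tends to zero for small $\delta$. ∎

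## Appendix C. Derivation of the plateau inequality

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Put $H(\theta)=\phi(\theta)/\Phi(-\theta)$ and $m(\theta)=H(\theta)-\theta$. Then $H'=Hm$ is strictly increasing from $0$ to $1$ [21], and $H'(0)=2/\pi$. Set
$$
\theta_a=\theta/\sqrt a,\qquad Q=H(-\theta)+\sqrt a\,H(\theta_a)=m(-\theta)+\sqrt a\,m(\theta_a).
$$
The two half-lines in (17) contribute $\phi(\theta)/H(-\theta)$ and $\phi(\theta)/(\sqrt aH(\theta_a))$ to $\mathcal Z$. The conditional means of $|S|$ on them are $m(-\theta)$ and $m(\theta_a)/\sqrt a$. Therefore
$$
P=\frac{H(-\theta)}Q,\qquad \mathcal ZP(1-P)=\frac\phi Q,\qquad D=P(1-P)\,\frac{m(-\theta)m(\theta_a)}{\sqrt a}. \tag{C.1}
$$
By (18), $u^2\ge P^2+2(a-1)PD$. Hence
$$
u^2-P+(2-c_0)D\ge P(1-P)\big[(2-c_0)\Lambda-1\big], \tag{C.2}
$$
where
$$
\Lambda=\frac{D\,(1+(a-1)P)}{P(1-P)}=\frac{\sqrt a\,m(\theta_a)\,H'(-\theta)+m(-\theta)\,H'(\theta_a)}{\sqrt a\,m(\theta_a)+m(-\theta)} .
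$$

*A bound independent of $a$.* We claim that $\Lambda\ge H'(-\theta_+)$. For $\theta\ge0$ this holds because $\Lambda$ is a weighted mean of $H'(-\theta)$ and the larger number $H'(\theta_a)$.

For $\theta<0$ we have $H'(\theta)\le H'(\theta_a)\le H'(-\theta)$, and $\sqrt a\,m(\theta_a)=\sqrt aH(\theta_a)-\theta\ge m(\theta)$. So $\Lambda$ is at least its value at $a=1$, which is
$$
m(\theta)m(-\theta)=\frac{\mathbb E(Z-\theta)_+\,\mathbb E(Z-\theta)_-}{\Phi(\theta)\Phi(-\theta)}=\frac{\int_0^1\varrho\,n(\varrho)\,d\varrho}{\int_0^1n(\varrho)\,d\varrho},\qquad n(\varrho)=\frac{e^{-\theta^2/(1+\varrho)}}{2\pi\sqrt{1-\varrho^2}} .
$$
To see the last equality, let $Z,Z'$ be standard normal with correlation $\varrho$. The $\varrho$-derivative of $\mathbb E[(Z-\theta)_+(Z'-\theta)_-]$ is $-\mathbb P(Z>\theta>Z')$. The derivative of this probability is $-n(\varrho)$, and both quantities vanish at $\varrho=1$.

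The ratio equals $2/\pi$ at $\theta=0$. The factor $e^{-\theta^2/(1+\varrho)}$ increases with $\varrho$, so it can only raise the ratio. This proves the claim.

*Integration.* The function $\ell(\theta)=(2-c_0)H'(-\theta_+)-1$ changes sign once, from positive to negative, at some $\theta_*>0$ if $c_0$ is small. The derivative $Q'=H'(\theta_a)-H'(-\theta)$ is nonnegative for $\theta\ge0$. Also $|Q'|\le1$ and $Q(0)\ge\sqrt{8/\pi}$. Since $\Pi$ is nonincreasing, for all $\theta$ we obtain
$$
\frac{\Pi(\theta)}{Q(\theta)}\,\ell(\theta)\ge\frac{\Pi(\theta_*)}{Q(\theta_*)}\,\frac{\ell(\theta)}{1+\sqrt{\pi/8}\,\theta_-}.
$$
By (C.1) and (C.2), it remains to show that
$$
I=\int\frac{\phi(\theta)\,\ell(\theta)\,e^{\delta_1\theta-\delta_2\theta^2}}{1+\sqrt{\pi/8}\,\theta_-}\,d\theta>0 .
$$
This integral involves neither $a$ nor $\Pi$. By continuity, it suffices to treat $c_0=\delta_1=\delta_2=0$.

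By Jensen's inequality, the negative half-line contributes at least $\frac13(\frac4\pi-1)$. On the positive half-line, integrate by parts and use $1/\Phi\le3-2\Phi$ for $\Phi\in[\frac12,1]$:
$$
\int_0^\infty\phi\,H'(-\theta)\,d\theta=\frac1\pi-\int_0^\infty\frac{\theta\phi^2}\Phi\,d\theta\ge\frac1\pi-\int_0^\infty\theta\phi^2(3-2\Phi)\,d\theta=\frac1{2\pi}+\frac1{4\sqrt3\,\pi}.
$$
Altogether,
$$
I\ge\frac13\Big(\frac4\pi-1\Big)+\frac1\pi+\frac1{2\sqrt3\,\pi}-\frac12=\frac{14+\sqrt3-5\pi}{6\pi}>0,
$$
because $14+\sqrt3>15.73$ and $5\pi<15.71$. This proves Lemma 2. ∎

## Appendix D. Contact number of states reached by a protocol

### D.1 Proof of Theorem 4(a)

The use of many perturbed copies to avoid exceptional soft directions is adapted from [16]. The improved concentration that orthogonal copies provide is an idea of Subag [22].

Constants below depend only on $\alpha,\kappa,\Delta,b,\epsilon$. Fix a small $\delta>0$, and put $J=\lceil2\alpha/\delta\rceil$ and $\eta=\delta^{4J+1}$. The claim for this $\eta$ implies the claim for all smaller ones. Suppose that it fails with probability bounded below along a subsequence, and fix seeds for which it does. Composing with the projection onto the convex set $\Omega$ makes the protocol globally Lipschitz.

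*Concentration.* By Gaussian concentration, along a further subsequence $p,p_2,k_R,\zeta$ and $|\Xi^Tf+\zeta x|/\sqrt N$ converge in probability to constants. The limit of $p$ is at least $\epsilon$, and the limit of the last quantity is at most $\eta$. Where $p\ge\epsilon/2$, $h$ is a $C$-Lipschitz function of $r$. So we may also assume that $N^{-1}\sum_\mu\delta_{h_\mu}$ converges to a deterministic measure $\rho$, with
$$
\rho((-\infty,\eta])\ge(1+\Theta+\epsilon)^2,\qquad \Theta=\sqrt{\zeta_0}/b .
$$
Among the numbers $\vartheta=\delta^{4j}$, $1\le j\le J$, choose one with $\rho([\delta\sqrt\vartheta,\sqrt\vartheta/\delta])\le\delta$. Then $\eta\le\delta\vartheta$ and $\sqrt\vartheta\le\delta$. Terms that are negligible as $N\to\infty$ are absorbed in the errors below.

*Copies.* Let $\Xi^i=\sqrt{1-t}\,\Xi+\sqrt t\,\mathsf G^i$, where the $\mathsf G^i$ are independent copies of $\Xi$. Write $x^i,r^i,h^i,f^i$ for the corresponding outputs, and $\bar x,\bar f$ for their means given $\Xi$. The function $d(t)=\mathbb E|x^1-\bar x|^2/N$ is continuous and vanishes at $0$. Choose $t$, depending on $N$, so that $d+t=\vartheta$. By concentration, the differences of $x,r,h,f$ between two copies have norm $O(\sqrt{\vartheta N})$.

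Let $A^i=\{\mu:h^i_\mu<\delta\sqrt\vartheta\}$. If $\mu\in A^i\setminus A^l$, then either $h^l_\mu\in[\delta\sqrt\vartheta,\sqrt\vartheta/\delta]$ or $h^l_\mu-h^i_\mu\ge\sqrt\vartheta/(2\delta)$. Hence $|A^i\setminus A^l|\le C\delta N$. For small $\delta$, the set $A=A^1\cap A^2$ therefore satisfies, w.h.p.,
$$
|A|\ge z'N,\qquad \sqrt{z'}=1+\Theta+\epsilon/2 .
$$

Put $\mathbf v=(x^1-x^2)/\sqrt2$ and $\mathsf G=(\mathsf G^1-\mathsf G^2)/\sqrt2$. Let $\gamma$ be the unit vector along $\mathsf G^T\bar f$, and $\mathbf v_\perp$ the part of $\mathbf v$ orthogonal to $\gamma$. Given $\Xi$, the vectors $\mathsf G\bar x$ and $\mathsf G^T\bar f$ share only the matrix element of $\mathsf G$ between the directions of $\bar f$ and $\bar x$. Resample this element in $\mathsf G\bar x$, and multiply by $\sqrt N/|\bar x|=1+O(\vartheta)$. This gives a standard Gaussian vector $g$ such that $\Xi,g,\gamma$ are independent and
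$$
(r^1-r^2)/\sqrt2=\Xi\mathbf v+\sqrt t\,g+O(\vartheta\sqrt N). \tag{D.1}
$$
We estimate in two ways the quantity
$$
\mathcal I=-\tfrac12\,\mathbb E\,(f^1-f^2)\cdot(r^1-r^2)=\mathbb E\,f^1\cdot\big[\Xi^1(x^2-x^1)+\sqrt t\,(\mathsf G^2-\mathsf G^1)x^2\big].
$$

*Upper bound.* By force balance, the first term is $\zeta dN+O(\eta N)$. Conditional independence gives
$$
\mathbb E\,f^1\cdot\mathsf G^2x^2=\mathbb E\,\bar f\cdot\mathsf G^1(x^1-\bar x)=\mathbb E\,\bar f\cdot\mathsf G\mathbf v .
$$
Since $\mathbb E[\mathsf G^1|\Xi^1]=\sqrt t\,\Xi^1$, we also have
$$
\mathbb E\,f^1\cdot\mathsf G^1x^2=\mathbb E\,f^1\cdot\mathsf G^1x^1-\mathbb E\,f^1\cdot\mathsf G^1(x^1-\bar x)=-\sqrt t\,\zeta N-\mathbb E\,\bar f\cdot\mathsf G\mathbf v+O(\vartheta N).
$$
Thus $\mathcal I=\zeta\vartheta N+2\sqrt t\,\mathbb E\,\bar f\cdot\mathsf G\mathbf v+O(\delta\vartheta N)$.

Put $c_\perp=|\mathbf v_\perp|/\sqrt{\vartheta N}$ and $\varsigma=1-\mathbb Ec_\perp\ge-o(1)$. Up to negligible terms, $|\mathsf G^T\bar f|\le p_2\sqrt N$ and
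$$
2\sqrt{tN}\,|\gamma\cdot\mathbf v|\le tN+(\gamma\cdot\mathbf v)^2=\vartheta N(1-c_\perp^2)\le2\vartheta N(1-c_\perp).
$$
Using $\zeta/k\le\Theta^2$ and (24), we obtain
$$
\frac{\mathcal I}{k\vartheta N}\le\Theta^2+2\Theta\varsigma+O(\delta). \tag{D.2}
$$

*Lower bound.* From $f=h_-$, $\Delta B^Tf=-k_RR$ and $|R^1|=|R^2|$ we get
$$
-(f^1-f^2)\cdot(r^1-r^2)\ge|f^1-f^2|^2+\tfrac12(k_R^1+k_R^2)\,|R^1-R^2|^2 .
$$
The terms with $R$ are absent if $\Delta=0$. On the other hand,
$$
|(r^1-r^2)_A|\le|f^1-f^2|+\Delta|R^1-R^2|+\delta\sqrt{\vartheta M}.
$$
The Cauchy–Schwarz inequality and (D.1) now give
$$
\mathcal I\ge k\,\mathbb E\,|(\Xi\mathbf v+\sqrt t\,g)_A|^2-O(\delta\vartheta N). \tag{D.3}
$$

We use Gordon's inequality [23]. For independent standard Gaussian arrays $\mathsf W,g_0,g',g''$, a compact set $\mathcal K$ and a continuous function $\psi$, it states that
$$
\mathbb E\min_{\xi\in\mathcal K}\{|\mathsf W\xi|+g_0|\xi|+\psi(\xi)\}\ge\mathbb E\min_{\xi\in\mathcal K}\{|g'||\xi|+g''\cdot\xi+\psi(\xi)\}.
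$$
Apply it to $\mathsf W=[\sqrt N\,\Xi_A,\ g_A]$ and $\xi=(\mathbf v/\sqrt N,\sqrt t)$. For deterministic $\gamma$ and $A$ with $|A|\ge z'N$, it shows that the minimum over $|\mathbf v|\le2\sqrt{\vartheta N}$ of
$$
\mathcal G(\mathbf v;A,g,\gamma)=|(\Xi\mathbf v+\sqrt t\,g)_A|-\sqrt{z'}\sqrt{|\mathbf v|^2+tN}+|\mathbf v_\perp|
$$
has expectation at least $-O(1)$.

The actual set $A$ is random. To handle this, take $K$ disjoint pairs of copies, which give $(\mathbf v_j,A_j,g_j,\gamma_j)$ for $j\le K$. The products $\mathbf v_i\cdot\mathbf v_j/N$ concentrate at $d\,\mathbf 1\{i=j\}$. So the matrix with columns $\mathbf v_j$ has operator norm at most $2\sqrt{\vartheta N}$ w.h.p.

Condition on the $\gamma_j$, and fix deterministic sets $A_j$ of size at least $z'N$. Minimize $\sum_j\mathcal G(\mathbf v_j;A_j,g_j,\gamma_j)$ over all matrices with this norm bound. The minimum has mean at least $-O(K)$, and is $\sqrt{5K\vartheta}$-Lipschitz in $(\sqrt N\,\Xi,g_1,\dots,g_K)$. It falls below $-K\epsilon\sqrt{\vartheta N}/4$ with probability at most $\exp(-K\epsilon^2N/200)$.

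The actual sets $A_j$ lie within Hamming distance $C\delta N$ of a common set. There are at most $2^M\exp(CKN\delta\log(1/\delta))$ such families. For $\delta$ small and $K$ large, the union bound succeeds. Taking expectations and using exchangeability,
$$
\frac{\mathbb E\,|(\Xi\mathbf v+\sqrt t\,g)_A|}{\sqrt{\vartheta N}}\ge\sqrt{z'}-\mathbb Ec_\perp-\frac\epsilon4-o(1)=\Theta+\varsigma+\frac\epsilon4-o(1).
$$
With (D.2) and (D.3), this gives $(\Theta+\varsigma+\epsilon/4)^2\le\Theta^2+2\Theta\varsigma+O(\delta)$. This is false for small $\delta$. ∎

### D.2 Proof of Theorem 4(b)

Call $x$ *deficient* if $p\ge\epsilon$ and $z_\eta<z_*-\epsilon$. For a set $A$, define a quadratic form by
$$
\mathcal M_A(\mathbf v)=\min_{R'}\big\{|(\Xi\mathbf v-\Delta BR')_A|^2+k_R|R'|^2\big\}-\zeta|\mathbf v|^2 .
$$
Its matrix is $\Xi_A^T(1+\Delta^2B_AB_A^T/k_R)^{-1}\Xi_A-\zeta$. If $A\supset\{h\le0\}$, this form bounds the second variation of $\mathcal U$ from above, up to a bounded rank-one term due to the constraint $R'\perp R$.

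We claim that there is $\delta>0$ such that, w.h.p., at every deficient point the form with $A=\{h\le\eta\}$ has at least $\delta N$ eigenvalues below $-\delta$. This excludes a local minimum.

Both $\zeta\ge\kappa\epsilon$ and $k$ are bounded below. If $|A|\le N$, the claim follows from $\mathcal M_A\le\Xi_A^T\Xi_A-\zeta$ and Lemma 3(b). If $B=I$, it follows from $\mathcal M_A=k(\Xi_A^T\Xi_A-\zeta_0)$ and the same lemma.

In the remaining case, $B_AB_A^T$ has norm at most $1$ and diagonal entries at least $b^2$. So it has $m=\lceil b^2N/2\rceil$ eigenvalues that are at least $b^2/2$. Let $E$ be the span of the corresponding eigenvectors, and let $E'=\{\mathbf v:\Xi_A\mathbf v\in E\}$. Then $\dim E'=m-(z_\eta-1)N\ge\epsilon N$, and on $E'$
$$
\mathcal M_A(\mathbf v)\le k\big(2b^{-2}|\Xi_A\mathbf v|^2-\zeta_0|\mathbf v|^2\big).
$$
For fixed $A$, the map $\Xi_A:E'\to E$ is a Gaussian matrix, because $E'$ depends only on the component of $\Xi_A$ orthogonal to $E$. Its lower Marchenko–Pastur edge is
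$$
(\sqrt m-\sqrt{\dim E'})^2/N\le2b^{-2}(z_\eta-1)^2 .
$$
Since $z_\eta-1<\frac12b^2\sqrt{\zeta_0}-\epsilon$, Lemma 3(b) proves the claim. ∎

### D.3 Proof of Theorem 4(c)

Fix $\Xi\in\Omega$ for which the claim of Sec. D.2 holds. Let $\pi_s$ be the density of the dynamics at time $s$, relative to the uniform law. The free energy $\int(\mathcal U+T\log\pi_s)\pi_s$ is nonnegative and initially $O(N)$. It decreases at the rate $\int|\nabla\mathcal U+T\nabla\log\pi_s|^2\pi_s$. Hence, for every Lipschitz tangent field $\mathcal V$ of norm $O(\sqrt N)$, the output satisfies
$$
\big|\mathbb E[\nabla\mathcal U\cdot\mathcal V-T\operatorname{div}\mathcal V]\big|\le CN/\sqrt\tau . \tag{D.4}
$$
Taking $\mathcal V=\nabla\mathcal U=-(\Xi^Tf+\zeta x)$ gives $\mathbb E|\nabla\mathcal U|^2\le CN(T+\tau^{-1/2})$. This proves balance.

To each deficient point $x'$, attach the projection $\mathsf P_{x'}$ on the eigenvectors found in Sec. D.2. If $|x-x'|\le\varrho\sqrt N$, then $\zeta$ and $k_R$ differ by $O(\varrho)$ between the two points. Also, all but $O(\varrho^2N/\eta^2)$ contacts of $x$ belong to $\{h(x')\le\eta\}$, and each additional contact changes $\mathcal M_A$ by a bounded rank-one term. For a small fixed $\varrho$ and almost every such $x$, it follows that
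$$
\operatorname{tr}\big(\mathsf P_{x'}\nabla^2\mathcal U(x)\big)\le-\delta^2N/2 .
$$

For $\xi\in\mathbb R^N$, let $\mathsf P(\xi)$ be the projection attached to a deficient point at distance less than $\varrho\sqrt N/2$ from $\xi$, or zero if there is none. Choosing this point from a countable dense set makes $\mathsf P$ measurable. Let $\mathsf A(x)=\mathbb E\,\mathsf P(x+\varrho Z/4)$, with $Z$ standard Gaussian in $\mathbb R^N$. Then $0\le\mathsf A\le1$, and
$$
\operatorname{tr}(\mathsf A\nabla^2\mathcal U)\le-\tfrac12\delta^2N\,\mathbf 1\{x\text{ deficient}\}+o(N).
$$
Gaussian integration by parts gives $|\operatorname{div}\mathsf A|\le4\sqrt N/\varrho$, and bounds each directional derivative of $\mathsf A$ by $4/\varrho$ in operator norm.

Let $\mathcal V$ be the tangential part of $\mathsf A\nabla\mathcal U$. Then $\nabla\mathcal U\cdot\mathcal V\ge0$ and
$$
\operatorname{div}\mathcal V=\operatorname{tr}(\mathsf A\nabla^2\mathcal U)+O\big(\sqrt N\,|\nabla\mathcal U|/\varrho\big).
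$$
Inserting this in (D.4) yields
$$
\mathbb P(x\text{ deficient})\le C(T+\tau^{-1/2})^{1/2}+\frac C{T\sqrt\tau}+o(1),
$$
with $C$ independent of $N,\tau,T$. The right side vanishes in the stated order of limits. ∎
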